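# A Newton multiplier method with cube-root complexity for QP problems with few active constraints

Claude

*Autonomous unpublished manuscript*

Melman and Polyak showed that, for a nondegenerate convex Quadratic Programming (QP) problem with $n$ variables, $m$ constraints and condition number $C$, a "hot start" is reached from a "warm start" in $\mathcal O(\sqrt m\ln C)$ Newton steps. We lower the factor $\sqrt m$ when the number $r$ of active constraints is small. Under the same hypotheses and from the same warm start, a Newton multiplier method finds the exact solution $(x^*,u^*)$, and hence a hot start, in
$$\mathcal O\big(m^{1/3}r^{2/3}\ln^3m\cdot\ln(m+C+\|u^*\|)\big)$$
Newton steps. If each step also computes leverage scores, the factor $m^{1/3}r^{2/3}\ln^3m$ can be replaced by $n^{1/3}r\ln^5m$. Up to logarithms, the first factor is below $\sqrt m$ for $r\ll m^{1/4}$, and the second is below $\sqrt n$ for $r\ll n^{1/6}$. No special structure of the matrices is required, and $r$, $C$ and $\|u^*\|$ need not be known. For degenerate problems we prove corresponding rates for the dual objective, given a dual warm start and a bound on the number of nonzero multipliers.

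**Keywords:** Quadratic programming, Lagrange multipliers, Newton's method, active constraints, "hot start", complexity.

## 1. Introduction

Path-following methods for convex QP halve the duality gap in $\mathcal O(\sqrt m)$ Newton steps (see [15]). Every constraint contributes to this count, whether or not it matters at the solution.

The Modified Barrier Function (MBF) method [16] escapes this cost near the solution, where the multipliers of the passive constraints fade away. Melman and Polyak [14] proved that for a nondegenerate QP the Newton MBF method has a "hot start". From there, each multiplier update costs $\mathcal O(\ln\ln\varepsilon^{-1})$ Newton steps and reduces the error by a fixed factor. They reach the hot start by path-following. Assuming $C>mn\|u^*\|$, their estimate for accuracy $\varepsilon$ is
$$\mathcal O(\sqrt m\ln C)+\mathcal O(\ln\varepsilon^{-1}\ln\ln\varepsilon^{-1}).\tag{1}$$

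The second term has since been reduced. One primal-dual Newton step per update eventually suffices [17], and the term disappears if the active constraints are identified (see [8, 20]).

The factor $\sqrt m$ has been harder to lower. It is still the factor for monotone complementarity problems in the recent analysis [12]. For linear programming, Lee and Sidford [11] replaced it by $\sqrt n$, up to logarithms. Exponents below $1/2$ are known for special matrices, such as those of unit capacity flows [13] and M-matrices [19]. For general matrices they are known in $\ell_1$ and $\ell_\infty$ regression, at the price of a polynomial dependence on $\varepsilon^{-1}$ [7, 10]. The methods of [1, 6, 18] avoid a dependence on the size of the right-hand side and costs, but their bounds contain higher powers of the dimension.

We show that the passive constraints can be discounted long before the hot start. If $r$ constraints are active at the solution, then under the hypotheses of (1) the exact solution can be found in
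$$\mathcal O\Big(\min\{m^{1/3}r^{2/3}\ln^3m,\ n^{1/3}r\ln^5m\}\,\ln C\Big)\tag{2}$$
Newton steps, the second bound using leverage scores (theorem 6.1). For example, if $m=2n$ and $r=n^{0.1}$, the exponent of $n$ drops from $0.5$ to $0.4$. We know of no earlier bound with an exponent below $1/2$ for arbitrary matrices and logarithmic dependence on the condition number, even for polylogarithmic $r$. For large $r$, (2) is weaker than (1). Alternating the steps of the two methods gives the smaller of the two estimates.

Like the MBF method, our method updates positive multipliers and lets the primal iterates be infeasible. Its Newton matrices have the form of the MBF Hessian. The update formula is different, and it combines two known ideas:

- **Reweighting.** Following Clarkson [3], we double the weights of the violated constraints whenever their total weight is small. An active constraint can be affected only a logarithmic number of times.
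- **Width reduction.** Following Christiano et al. [2], and its use in interior point methods by Mądry [13], we damp a component that obstructs a long step. This reduces a quadratic energy by a definite amount.

The second variant uses leverage scores in the manner of Lewis weights [5, 10, 11], with a determinant argument as in [4]. The new element is the link between the two ideas. In $\mathcal O(E^{1/3})$ Newton steps, width reduction either lowers a dual barrier function by a multiple of $E$, or finds a primal point whose violated constraints have total weight $\mathcal O(E)$. No subproblem has to be solved accurately, and no trajectory is followed.

Sections 2 and 3 contain the problem and some basic facts. Section 4 describes the method, section 5 analyzes it, and section 6 derives (2). Two technical proofs are placed in appendix A.

## 2. Statement of the problem and the dual barrier function

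Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite. Let $A\in\mathbb R^{n\times m}$, $m\ge2$, have rank $n$ and columns $a_i$. The rank condition holds whenever the feasible set is nonempty and bounded. We consider
$$\min\{f(x)=\tfrac12x^TQx-a^Tx\mid s(x)=A^Tx-b\ge0\}.\tag{3}$$
We assume that (3) has a solution $x^*$ and fix a multiplier vector $u^*\ge0$:
$$Qx^*-a=Au^*,\qquad s(x^*)^Tu^*=0.$$
Throughout, $u^*$ has at most $r$ nonzero components, where $1\le r\le m$. Products and quotients of vectors are componentwise, $e=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm. Computations are in exact real arithmetic, including real powers.

With $Q^+$ the pseudoinverse of $Q$, put
$$\mathcal U=\{u\mid a+Au\in\operatorname{range}Q\},\qquad \mathcal V=\{v\mid Av\in\operatorname{range}Q\},$$
$$g(u)=\tfrac12(a+Au)^TQ^+(a+Au)-b^Tu,\qquad M=\nabla^2g=A^TQ^+A.$$
The dual of (3) is to minimize $g$ over $\mathcal U\cap\mathbb R^m_+$. If $Qx-a=Au$, then $g(u)=\frac12x^TQx-b^Tu$ and
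$$\nabla g(u)^Td=s(x)^Td\qquad(d\in\mathcal V).\tag{4}$$
Expanding $g$ at $u^*$ gives the dual gap
$$G(u):=g(u)-g(u^*)=s(x^*)^Tu+\tfrac12(x-x^*)^TQ(x-x^*),\tag{5}$$
which is nonnegative for $u\ge0$.

**DEFINITION 2.1**

For $\mu>0$, $P\ge1$ and $c\in\mathbb R^m_{++}$, the *weights* and the *dual barrier function* at $u\in\mathcal U$, $u>0$, are
$$w_i=c_iu_i^{-1/P},\qquad \psi(u)=\frac{G(u)}\mu+P\sum_{i=1}^mw_i .$$

This is a barrier of inverse power type (see [9]), with $\nabla\psi=\nabla g/\mu-w/u$. The unknown constant $g(u^*)$ enters only the analysis.

Given *damping parameters* $q\ge e+w$, put
$$H=\operatorname{diag}(q_i/u_i^2),\qquad K=M/\mu+H.$$
The Newton direction $v$, the relative direction $h$ and the decrement $\lambda$ are
$$v=\arg\min_{d\in\mathcal V}\{\nabla\psi(u)^Td+\tfrac12d^TKd\},\qquad h=v/u,\qquad\lambda^2=v^TKv.\tag{6}$$
In particular,
$$\|h\|_\infty^2\le\sum_iq_ih_i^2\le\lambda^2.\tag{7}$$

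To compute $v$, set $\Delta=(\mu H)^{-1}$ and $N=Q+A\Delta A^T\succ0$, and solve
$$N\hat x=a+A\big(u+\Delta(b+\mu w/u)\big),\qquad v=\Delta\big(\mu w/u-s(\hat x)\big).\tag{8}$$
Indeed, (8) gives $Q\hat x-a=A(u+v)$, so $v\in\mathcal V$. It also gives $u_is_i(\hat x)=\mu(w_i-q_ih_i)$. By (4),
$$\frac1\mu\nabla g(u+v)^Td=\sum_i(w_i-q_ih_i)\frac{d_i}{u_i}\qquad(d\in\mathcal V),\tag{9}$$
which is the optimality condition for (6).

A *Newton step* is one solution of (8). In the second variant of the method it also includes the *leverage scores*
$$\kappa_i=\Delta_{ii}\,a_i^TN^{-1}a_i\in[0,1].$$
They cost $\mathcal O(mn^2)$ operations, the same order as forming $N$ from dense data.

## 3. Basic facts: the warm start and the condition number

**DEFINITION 3.1**

Let $\Gamma>0$ and $D\ge1$. A vector $u\in\mathcal U$, $u>0$, is a *$(\Gamma,D)$-start* if $G(u)\le\Gamma$ and $u^*\le Du$.

The method of [14] begins in the Newton area of the shifted barrier function. Its estimate is stated for initial barrier parameter 1, which is the case $\omega=1$ of
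$$\phi_\omega(x)=f(x)-\sum_i\ln(s_i(x)+\omega).$$
The case $\omega=0$ is the classical barrier function. We use the usual quantitative form of the starting condition: $x^0$ is a *warm start* for $\phi_\omega$ if the Newton direction $d$ of $\phi_\omega$ at $x^0$ satisfies $d^T\nabla^2\phi_\omega(x^0)d\le1/4$.

**LEMMA 3.1**

Let $\omega\in\{0,1\}$. One Newton step from a warm start for $\phi_\omega$ gives a vector $u^0$ which is a $(\Gamma,D)$-start for all $\Gamma,D\ge2(m+\omega\|u^*\|_1)$.

*Proof*

Put $\bar s=s(x^0)+\omega e$ and $\delta=A^Td/\bar s$, so that $\|\delta\|\le1/2$. Let $x=x^0+d$ and $u^0=(e-\delta)/\bar s>0$. The Newton equation reads $Qx-a=Au^0$. The vector $\tilde s=s(x)+\omega e$ satisfies $\tilde s_iu_i^0=1-\delta_i^2\in[\frac34,1]$. By convexity and (4),
$$0\le G(u^0)\le(\tilde s-\omega e)^T(u^0-u^*)\le m+\omega\|u^*\|_1-\frac34\sum_i\frac{u_i^*}{u_i^0}.$$
Both required inequalities follow. □

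The rest of this section is needed only in section 6. Let $I$ be the set of constraints active at $x^*$, and $\bar I$ its complement. Following [14], we call (3) *nondegenerate* if $A_I$ has full column rank, $u_I^*>0$, and $Q$ is positive definite on the null space of $A_I^T$. With the normalization $\|a_i\|=1$, put
$$\Phi=\begin{pmatrix}Q&-A_I\\-\operatorname{diag}(u^*_I)A_I^T&0\end{pmatrix},\qquad
R=\begin{pmatrix}0&-A_{\bar I}\operatorname{diag}(s_{\bar I}(x^*))^{-1}\\-\mathrm{Id}&0\end{pmatrix}.$$

**DEFINITION 3.2** (see [14, definition 3.1 and appendix B])

The *condition number* of a nondegenerate problem is
$$C=\max\Big\{\max_{j\in\bar I}s_j(x^*)^{-1},\ \|\Phi^{-1}R\|_\infty\Big\}.$$

Everything below remains true if $C$ is replaced by a larger number. The next lemma is an identification rule of the kind studied in [8].

**LEMMA 3.2**

Let (3) be nondegenerate, with $\|a_i\|=1$. If $u\in\mathcal U$, $u\ge0$ and $G(u)\le\Gamma\le(20nC^2)^{-1}$, then $I=\{i\mid u_i>\sqrt\Gamma\}$.

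*Proof*

Let $Qx-a=Au$. By (5),
$$\sum_{j\in\bar I}u_j\le C\Gamma\le\sqrt\Gamma,\qquad (x-x^*)^TQ(x-x^*)\le2\Gamma.$$
Fix $i\in I$, and let $(\xi,\eta)$ be the column of $\Phi^{-1}R$ belonging to $i$. Then
$$Q\xi=A_I\eta,\qquad a_i^T\xi=1/u_i^*,\qquad a_j^T\xi=0\quad(j\in I\setminus\{i\}).$$
The entries of $\xi$ and $\eta$ have modulus at most $C$, so $|a_j^T\xi|\le\sqrt n\,C$ for all $j$. Hence $u_i^*\ge(\sqrt n\,C)^{-1}$ and $\xi^TQ\xi=\eta_ia_i^T\xi\le\sqrt n\,C^2$.

Multiplying $Q(x-x^*)=A(u-u^*)$ by $\xi^T$ gives
$$\Big|\frac{u_i}{u_i^*}-1\Big|\le|\xi^TQ(x-x^*)|+\sum_{j\in\bar I}u_j|a_j^T\xi|\le\big(2\sqrt n\,C^2\Gamma\big)^{1/2}+\sqrt n\,C^2\Gamma<\frac12 .$$
Therefore $u_i>(2\sqrt n\,C)^{-1}>\sqrt\Gamma$. □

## 4. The Newton multiplier method for QP

An outer iteration receives $r$, $\Gamma$, $D$ and a $(\Gamma,D)$-start $u^0$. It sets
$$\mu=\frac\Gamma{24m},\qquad P=\max\{24,\log_2D\},\qquad c_i=(Du_i^0)^{1/P},$$
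$$J=\lfloor r\log_2(8m)\rfloor+1,\qquad E=\frac m{40J},\qquad\ell=\big\lceil(E/\Lambda)^{1/3}\big\rceil,$$
where
$$\Lambda=1\quad\text{(variant I)},\qquad \Lambda=\max\Big\{1,\frac E{n\ln(20m)}\Big\}\quad\text{(variant II)}.$$
We write $\chi=\max_i\Lambda\kappa_i/q_i$. If $\Lambda=1$, then $\Lambda\kappa_i\le1<q_i$. In that case the tests on $\kappa_i$ and $\chi$ below never succeed, and the leverage scores are not computed.

**Inner iteration.** Given $u$, set $q=e+w$. Repeatedly compute $h$ and $\lambda$ by a Newton step, put $\rho=\ell\lambda^2/E$, and carry out the first of the following operations that applies.

1. *Stall.* If $\lambda^2\le E$, return $u$ and the set
$$V=\{i\mid w_i\ge1,\ q_ih_i>w_i/2\}.$$

2. *Adjustment.* If $\|h\|_\infty>\rho$ or $\chi>2$, double $q_i$ for every $i$ in
$$B=\{i\mid |h_i|>\rho/2\}\cup\{i\mid\Lambda\kappa_i>q_i\}.$$

3. *Move.* Otherwise put $\tau=1/(8\rho)$ and update
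$$u_i\leftarrow u_i(1+\tau h_i),\qquad q_i\leftarrow q_i(1+\tau|h_i|)^2\qquad(i=1,\dots,m).$$
If this is the $\ell$th move, return $u$. We call this exit a *descent*.

The weights $w$ are always evaluated at the current $u$. In a move we have $\rho>1$, so $\tau\le1/8$ and $\tau\|h\|_\infty\le1/8$. Thus $u$ stays positive and in $\mathcal U$.

The second condition in the definition of $V$ says that $s_i(\hat x)<\mu w_i/(2u_i)$. So $V$ consists of the constraints of weight at least one that are violated, or nearly violated, at $\hat x$.

**Outer iteration.** Starting from $u^0$, apply the inner iteration repeatedly. After each stall, record $u$ and double $c_i$ for all $i\in V$. Stop after the $J$th stall. Let $g_{\min}$ be the least value of $g$ at a recorded point. Return the average of the recorded points $u$ with $g(u)\le g_{\min}+\Gamma/4$.

The next outer iteration uses this average, with $\Gamma/2$ in place of $\Gamma$ and $12mJ$ in place of $D$.

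A vector $x$ with $Qx-a=Au$ is carried along by the update $x\leftarrow x+\tau(\hat x-x)$ and by the same averaging. The values of $g$ therefore require no further linear systems.

## 5. Analysis of the method

Nondegeneracy is not assumed in this section.

### 5.1. BASIC LEMMAS FOR MOVES AND ADJUSTMENTS

A prime denotes the value of a quantity after an operation. The excess of the damping over its initial form is measured by
$$z_i=\sqrt{q_i}-\sqrt{1+w_i}.$$
The next two lemmas are proved in appendix A.

**LEMMA 5.1**

A move preserves $q\ge e+w$ and satisfies:

(a) $\psi(u')\le\psi(u)-\tau\lambda^2/2$ and $\lambda'\le\lambda$;

(b) $\|z'\|\le\|z\|+2\tau\lambda$;

(c) $1\le H'_{ii}/H_{ii}\le(q_i'/q_i)^3$ and $\chi'\le2\chi$.

**LEMMA 5.2**

An adjustment satisfies:

(a) $\lambda^2-\lambda'^2\ge\frac12\sum_{i\in B}q_ih_i^2$;

(b) $|h_i'|\le\dfrac{q_i}{q_i'}|h_i|+\Big(\dfrac{\chi'}\Lambda(\lambda^2-\lambda'^2)\Big)^{1/2}$ for all $i$;

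(c) $\chi'\le\max\{2,\chi/2\}$;

(d) $\sum_{i\in B}\kappa_i\le2\ln(\det N/\det N')$.

Since $\tau\lambda^2/2=E/(16\ell)$, a descent lowers $\psi$ by at least $E/16$.

Moreover, $\lambda$ never increases within an inner iteration, and each adjustment begins with $\lambda^2>E$. Summing over the adjustments of one inner iteration gives
$$\sum\frac{\lambda^2-\lambda'^2}{\rho^2}=\frac{E^2}{\ell^2}\sum\frac{\lambda^2-\lambda'^2}{\lambda^4}\le\frac{E^2}{\ell^2}\int_0^\infty\frac{dt}{\max\{t,E\}^2}=\frac{2E}{\ell^2}.\tag{10}$$
This bound does not depend on the initial decrement.

### 5.2. BOUNDS ON THE LENGTH AND THE PARAMETERS OF AN INNER ITERATION

**LEMMA 5.3**

An inner iteration takes at most $5\ell+1$ Newton steps if $\Lambda=1$, and $\mathcal O((\ell+\ln m)\ln m)$ Newton steps in general.

*Proof*

There are at most $\ell$ moves and one stall, so it remains to count the adjustments.

Let $\Lambda=1$. Each adjustment has an index with $|h_i|>\rho$. By lemma 5.2(a), it contributes at least $1/2$ to (10). Hence there are at most $4E/\ell^2\le4\ell$ adjustments.

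Now let $\Lambda>1$. Initially $\chi\le\Lambda\le m$, and after a move $\chi\le4$. By lemma 5.2(c), at most $\log_2m+\ell$ adjustments begin with $\chi>2$.

Every other adjustment has $\chi'\le2$ and $\rho<\|h\|_\infty\le\lambda$. The definition of $\rho$ then gives
$$E<\lambda^2<E^2,\qquad1<\|h\|_\infty/\rho<\sqrt E.\tag{11}$$
Call such an adjustment *major* if
$$\lambda^2-\lambda'^2\ge\Lambda\rho^2/32\qquad\text{or}\qquad\lambda'^2\le\tfrac78\lambda^2,$$
and *minor* otherwise. By (10), the first inequality holds at most $64E/(\Lambda\ell^2)\le64\ell$ times. By (11) and the monotonicity of $\lambda$, the second holds $\mathcal O(\ln m)$ times.

Consider a minor adjustment. We have $q_i/q_i'=1/2$ on $B$ and $|h_i|\le\rho/2$ off $B$. Lemma 5.2(b) therefore gives
$$\|h'\|_\infty\le\tfrac12\|h\|_\infty+\tfrac14\rho\le\tfrac34\|h\|_\infty,$$
while $\rho'\ge\frac78\rho$. So the ratio $\|h\|_\infty/\rho$ is multiplied by at most $6/7$. By (11), only $\mathcal O(\ln m)$ minor adjustments can occur in a row. These runs are separated by $\mathcal O(\ell+\ln m)$ other operations, which proves the bound. □

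The damping could in principle hide many violated constraints. The next lemma shows that it does not.

**LEMMA 5.4**

Suppose that an inner iteration begins with $\psi(u)\le4mP$ and ends in a stall. Then, at the stall,
$$\sum_iw_i\le4m,\qquad\sum_iq_i|h_i|\le\frac m2,\qquad\sum_{i\in V}w_i\le24E.$$

*Proof*

Since $\psi$ does not increase and $G\ge0$, the first inequality holds throughout the inner iteration. We show by induction on the operations that
$$\|z\|\le5\sqrt E.\tag{12}$$
Initially $z=0$. Whenever (12) holds, $E\le m/40$ gives
$$\Big(\sum_iq_i\Big)^{1/2}\le\sqrt{5m}+5\sqrt E\le\sqrt{10m}.\tag{13}$$
After one more operation we therefore still have $q_i\le20m$. We now bound the total effect of all operations up to and including that one.

By lemma 5.1(b), a move adds at most $2\tau\lambda=E/(4\ell\lambda)\le\sqrt E/(4\ell)$ to $\|z\|$. An adjustment adds at most $\sum_{i\in B}q_i$ to $\|z\|^2$, because $z_i'^2-z_i^2\le q_i'-q_i$. Let $\Sigma$ be the total of these sums over the adjustments. The inequality $(\alpha+\sqrt\beta)^2+\delta\le(\alpha+\sqrt{\beta+\delta})^2$, valid for nonnegative numbers, shows that
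$$\|z\|\le\tfrac14\sqrt E+\sqrt\Sigma$$
in whatever order the operations occur.

In one adjustment, the indices with $|h_i|>\rho/2$ contribute to $\Sigma$ at most
$$\frac4{\rho^2}\sum_{i\in B}q_ih_i^2\le\frac{8(\lambda^2-\lambda'^2)}{\rho^2}.$$
By (10), their total contribution is at most $16E$.

Indices with $\Lambda\kappa_i>q_i$ occur only if $\Lambda=E/(n\ln(20m))>1$. The matrix $H$ never decreases, so $N$ never increases. By lemma 5.1(c) and $1\le q_i\le20m$, each $H_{ii}$ has grown by a factor of at most $(20m)^3$ since the inner iteration began. Hence $\ln\det N$ has fallen by at most $3n\ln(20m)$. By lemma 5.2(d), these indices contribute at most $6\Lambda n\ln(20m)=6E$.

Thus $\|z\|\le(\frac14+\sqrt{22})\sqrt E\le5\sqrt E$, which completes the induction.

At the stall, $\lambda^2\le E$. The Cauchy–Schwarz inequality, (7) and (13) give
$$\sum_iq_i|h_i|\le\sqrt{10mE}\le m/2.$$
Finally, let $W=\sum_{i\in V}w_i$. For $i\in V$ we have $w_i\ge1$, so $\sqrt{q_i}\le\sqrt{2w_i}+z_i$. Consequently,
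$$\frac W2\le\sum_{i\in V}q_ih_i\le\sqrt E\Big(\sum_{i\in V}q_i\Big)^{1/2}\le\sqrt{2WE}+5E.$$
This gives $W\le(\sqrt2+\sqrt{12})^2E\le24E$. □

### 5.3. BEHAVIOR OF THE OUTER ITERATION AND RATE OF CONVERGENCE

The sparsity of $u^*$ is used only in the following theorem.

**THEOREM 5.1**

An outer iteration applied to a $(\Gamma,D)$-start ends after $\mathcal O(JP)$ inner iterations and returns a $(\Gamma/2,\,12mJ)$-start.

*Proof*

(1) *The number of inner iterations.* Initially $w_i=D^{1/P}\le2$, so
$$\psi(u^0)\le24m+2mP\le3mP.$$
As long as $\psi\le4mP$, lemma 5.4 shows that the doubling after a stall raises $\psi$ by at most $24PE$. There are at most $J$ doublings, and $24PEJ<mP$. By induction, $\psi\le4mP$ throughout.

Since $\psi\ge0$ and each descent lowers it by at least $E/16$, there are at most $64mP/E=\mathcal O(JP)$ descents. In particular, all $J$ stalls occur.

(2) *One of the stalls is good.* Call a stall *bad* if some $i\in V$ has $u_i<u_i^*$, and *good* otherwise. Suppose that $c_i$ has been doubled $k$ times and that $u_i<u_i^*$. Since $u_i^*\le Du_i^0$,
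$$w_i=2^k(Du_i^0/u_i)^{1/P}>2^k.\tag{14}$$
As $w_i\le4m$, this requires $k<\log_2(4m)$. Each stall made bad by $i$ increases $k$ by one. Hence $i$ makes at most $\log_2(8m)$ stalls bad.

Only indices with $u_i^*>0$ can make a stall bad. So there are at most $r\log_2(8m)<J$ bad stalls.

(3) *Estimates at a good stall.* Put $d=u-u^*\in\mathcal V$. Since $g$ is quadratic and $M\succeq0$,
$$G(u)=\nabla g(u+v)^Td-v^TMd-\tfrac12d^TMd\le\nabla g(u+v)^Td+\tfrac12v^TMv.$$
We divide by $\mu$ and use (9), lemma 5.4 and $v^TMv/\mu\le\lambda^2\le E$:
$$\frac{G(u)}\mu+\sum_i(w_i-q_ih_i)\frac{u_i^*}{u_i}\le4m+\frac m2+\frac E2 .$$
The terms with $u_i\ge u_i^*$ add up to at least $-\sum_iq_i|h_i|\ge-m/2$.

If $u_i<u_i^*$, then $w_i>1$ by (14), and $i\notin V$ because the stall is good. Hence $w_i-q_ih_i\ge w_i/2\ge1/2$. It follows that
$$\frac{G(u)}\mu+\frac12\sum_{i:\,u_i<u_i^*}\frac{u_i^*}{u_i}\le6m.$$
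A good stall therefore has $G(u)\le6m\mu=\Gamma/4$ and $u^*\le12mu$.

(4) *The returned point.* The method cannot tell which stalls are good. However, part (3) gives
$$g(u^*)\le g_{\min}\le g(u^*)+\Gamma/4.$$
So every good point enters the average, and every point that enters has $G\le\Gamma/2$. By convexity, the average $\bar u$ satisfies $G(\bar u)\le\Gamma/2$. It is an average of at most $J$ positive vectors, one of them good, so $u^*\le12mJ\bar u$. □

**THEOREM 5.2**

Let (3) have a multiplier vector with at most $r$ nonzero components. Suppose that $r$, $\Gamma$, $D$ and a $(\Gamma,D)$-start for this vector are given, and let $0<\varepsilon\le\Gamma$. Put
$$\nu=m^{1/3}r^{2/3}\ln^2m\quad\text{(variant I)},\qquad\nu=n^{1/3}r\ln^4m\quad\text{(variant II)}.$$
After $\mathcal O(\nu\ln(2D\Gamma/\varepsilon))$ Newton steps, the method has found $x$ and $u>0$ with
$$Qx-a=Au,\qquad G(u)\le\varepsilon,\qquad(x-x^*)^TQ(x-x^*)\le2\varepsilon.$$
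The constant in the bound is absolute.

*Proof*

By theorem 5.1 and (5), $\lceil\log_2(\Gamma/\varepsilon)\rceil$ outer iterations suffice. We have $J=\mathcal O(r\ln m)$.

In variant I, since $r\le m$,
$$J\ell\le J+m^{1/3}J^{2/3}=\mathcal O(m^{1/3}r^{2/3}\ln m).$$
In variant II, $\ell\le1+(n\ln(20m))^{1/3}$, so
$$J(\ell+\ln m)\ln m=\mathcal O(n^{1/3}r\ln^3m).$$
By lemma 5.3 and theorem 5.1, an outer iteration of either variant takes $\mathcal O(\nu P/\ln m)$ Newton steps. In the first outer iteration $P=\mathcal O(\ln(2D))$. In all later ones $D=12mJ$, so $P=\mathcal O(\ln m)$. □

## 6. Complexity estimation

We return to the setting of [14] and remove the need to know $r$, $\Gamma$ and $D$.

After every outer iteration we add a termination test, in the spirit of [20]. With the updated $u$ and $\Gamma$, put $I'=\{i\mid u_i>\sqrt\Gamma\}$. If $|I'|\le n$ and the linear system
$$Q\tilde x-a=A_{I'}\tilde u_{I'},\qquad s_{I'}(\tilde x)=0\tag{15}$$
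is nonsingular, solve it and set the other components of $\tilde u$ to zero. Stop if $\tilde u\ge0$ and $s(\tilde x)\ge0$. An accepted pair satisfies the optimality conditions. System (15) has order at most $2n$, and we count it as a Newton step.

**THEOREM 6.1**

Let (3) be nondegenerate, with $\|a_i\|=1$, condition number $C$, and at most $r$ active constraints, $1\le r\le m$. Let a warm start for the shifted barrier function $\phi_1$ be given. Then, without knowledge of $r$, $C$ or $\|u^*\|$, the exact solution $(x^*,u^*)$ can be found in
$$\mathcal O\big(m^{1/3}r^{2/3}\ln^3m\cdot\ln(m+C+\|u^*\|)\big)$$
Newton steps of variant I, or in
$$\mathcal O\big(n^{1/3}r\ln^5m\cdot\ln(m+C+\|u^*\|)\big)$$
Newton steps of variant II. If $r$ is known, one factor $\ln m$ can be dropped. From a warm start for the classical barrier function $\phi_0$, the term $\|u^*\|$ can be dropped.

*Proof*

Let the warm start be for $\phi_\omega$, and let $u^0$ be given by lemma 3.1.

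Suppose first that $r$ is known. For $t=1,2,4,\dots$, start from $u^0$ with $\Gamma=D=2^t$ and perform $2t$ outer iterations, each followed by the test. Abandon the run if its outer iterations exceed the $\mathcal O(\nu t)$ Newton steps that theorem 5.2 allows for $\varepsilon=2^{-t}$. All operations are defined even when $t$ is too small, and the test never accepts a wrong answer.

Consider the first $t$ with
$$2^t\ge\max\{2(m+\omega\|u^*\|_1),\ 20nC^2\}.$$
By lemma 3.1, $u^0$ is a $(2^t,2^t)$-start, so this run is not abandoned. Unless it stops earlier, it reaches $G(u)\le\Gamma=2^{-t}\le(20nC^2)^{-1}$. Lemma 3.2 then gives $I'=I$. By nondegeneracy, (15) is nonsingular, and its solution is $(x^*,u_I^*)$.

This value of $t$ is $\mathcal O(\ln(m+C+\omega\|u^*\|))$. The costs of the runs are bounded by a geometric series with sum $\mathcal O(\nu t)$.

If $r$ is unknown, run one copy of this procedure for each guess $\min\{2^j,m\}$, $0\le j\le\lceil\log_2m\rceil$. Give the copies one Newton step each in turn. One guess lies in $[r,2r]$, so the cost grows by a factor $\mathcal O(\ln m)$. □

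The pair $(x^*,u^*)$ is the center of the hot start region of [14]. Theorem 6.1 therefore bounds the cost of reaching a hot start, and no second phase is needed.

Finally, suppose that $C>mn\|u^*\|$, as in (1), and that at least one constraint is active. The proof of lemma 3.2 gives $\|u^*\|\ge(\sqrt n\,C)^{-1}$, so $C^2>m$. Hence $\ln(m+C+\|u^*\|)=\mathcal O(\ln C)$, and (2) follows.

## 7. Concluding remarks

The exponents in the first bound arise as follows, ignoring logarithms. An outer iteration has to remove an amount of order $m$ from the barrier function. Reweighting tolerates violated constraints of total weight $E\approx m/r$. Until that level is reached, width reduction removes about $E^{2/3}$ per Newton step. The quotient is $m^{1/3}r^{2/3}$.

The analysis of variant I uses only that $g$ is a convex quadratic function on an affine set. Its bound on $G$ therefore holds for any problem $\min\{g(u)\mid u\in\mathcal U,\ u\ge0\}$ with an $r$-sparse minimizer and a given $(\Gamma,D)$-start, a Newton step being one solution of (6). This includes nonnegative least squares and linear programs in standard form with sparse solutions.

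The results have several limits. Variant I gives no gain over $\sqrt m$ once $r\ge m^{1/4}$, and variant II gives none over $\sqrt n$ once $r\ge n^{1/6}$. For degenerate problems, theorem 5.2 controls the dual objective and the primal error in the seminorm of $Q$, but it does not produce a feasible primal point. The constants and logarithmic factors have not been optimized, and we do not know whether the exponents can be lowered.

## Appendix A

### A.1. PROOF OF LEMMA 5.1

Put $t_i=\tau|h_i|\le1/8$, so that $(1-t_i)^{-1}\le(1+t_i)^2$. Since $P\ge1$,
$$(1-t_i)^2w_i\le w_i'\le(1+t_i)^2w_i.$$
The upper bound gives $q_i'\ge1+w_i'$.

(a) The Hessian of the barrier term is $\operatorname{diag}((1+1/P)w_i/u_i^2)$. On the segment from $u$ to $u'=u+\tau v$, it is at most $2(8/7)^3H\preceq3H$. Hence $0\preceq\nabla^2\psi\preceq3K$ on this segment. Since $\nabla\psi(u)^Tv=-\lambda^2$ and $\tau\le1/8$,
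$$\psi(u')\le\psi(u)-\tau\lambda^2+\tfrac32\tau^2\lambda^2\le\psi(u)-\tfrac12\tau\lambda^2.$$

Let $\bar K$ be the mean of $\nabla^2\psi$ over the segment. For $d\in\mathcal V$,
$$\nabla\psi(u')^Td=-v^T(K-\tau\bar K)d,\qquad0\preceq K-\tau\bar K\preceq K.$$
By the Cauchy–Schwarz inequality, $|\nabla\psi(u')^Td|\le\lambda(d^TKd)^{1/2}$. Part (c) below gives $K\preceq K'$. Taking $d=v'$, we obtain $\lambda'^2\le\lambda\lambda'$.

(b) The lower bound on $w_i'$ gives
$$0\le z_i'\le(1+t_i)\sqrt{q_i}-(1-t_i)\sqrt{1+w_i}\le z_i+2\tau\sqrt{q_i}\,|h_i|.$$
Now apply (7).

(c) We have $H'_{ii}/H_{ii}=(1+t_i)^2/(1+\tau h_i)^2$. This ratio is at least $1$ and at most $(1+t_i)^6=(q_i'/q_i)^3$. It is also at most $(9/7)^2<2$, so $N'\succeq N/2$. Since $u_i/q_i$ does not increase, the identity
$$\frac{\kappa_i}{q_i}=\frac{u_i^2}{\mu q_i^2}\,a_i^TN^{-1}a_i\tag{16}$$
shows that $\chi'\le2\chi$. □

### A.2. PROOF OF LEMMA 5.2

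For $p\in\mathbb R^m$, let $K^-p$ be the minimizer of $\frac12d^TKd-p^Td$ over $\mathcal V$. The map $K^-$ is linear and symmetric, and $K\succeq H$ implies $K^-\preceq H^{-1}$. Explicitly,
$$K^-=H^{-1/2}(\mathrm{Id}-S)H^{-1/2},\qquad S=\Delta^{1/2}A^TN^{-1}A\Delta^{1/2}.\tag{17}$$
To verify this, put $\xi=N^{-1}AH^{-1}p$ and $d=H^{-1}(p-A^T\xi/\mu)$. Then $Ad=Q\xi$, so $d\in\mathcal V$. For $\tilde d\in\mathcal V$ we get $\tilde d^TMd=\tilde d^TA^T\xi$, and hence $\tilde d^TKd=\tilde d^Tp$. Note that $0\preceq S\preceq\mathrm{Id}$ and $S_{ii}=\kappa_i$.

Let $H_B=H'-H$. This diagonal matrix agrees with $H$ on $B$ and vanishes elsewhere. An adjustment does not change $p=-\nabla\psi(u)$. We have $v'=(K')^-p$ and $v=(K')^-(p+H_Bv)$, so
$$v'=v-(K')^-H_Bv.\tag{18}$$
Put $y=(H')^{-1/2}H_Bv$. Then $\|y\|^2=\frac12v^TH_Bv=\frac12\sum_{i\in B}q_ih_i^2$.

(a) Since $\lambda^2=p^Tv$ and $\lambda'^2=p^Tv'$, using (18) twice gives
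$$\lambda^2-\lambda'^2=v'^TH_Bv=v^TH_Bv-(H_Bv)^T(K')^-H_Bv\ge2\|y\|^2-\|y\|^2=\|y\|^2 .$$

(b) Substituting (17) for $K'$ into (18) and dividing by $u_i$, we find
$$h_i'=\frac{q_i}{q_i'}h_i+\frac{(S'y)_i}{\sqrt{q_i'}}.$$
Since $S'^2\preceq S'$, we have $|(S'y)_i|\le\sqrt{\kappa_i'}\,\|y\|$. The claim follows from (a) and $\kappa_i'/q_i'\le\chi'/\Lambda$.

(c) Again $N'\succeq N/2$. By (16), the ratio $\Lambda\kappa_i/q_i$ is at least halved for $i\in B$. For $i\notin B$ it was at most $1$, and it is at most doubled.

(d) We have $N'=N-\frac12\sum_{i\in B}\Delta_{ii}a_ia_i^T$. Applying $\ln\det X\le\operatorname{tr}(X-\mathrm{Id})$ to $X=N^{-1/2}N'N^{-1/2}$ gives $\ln(\det N'/\det N)\le-\frac12\sum_{i\in B}\kappa_i$. □

## Appendix B: Notation

| Symbol | Meaning |
|---|---|
| $r$ | bound on the number of nonzero components of $u^*$ |
| $g$, $G$ | dual objective and dual gap |
| $\mathcal U$, $\mathcal V$ | dual affine set and its direction space |
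| $\Gamma$, $D$ | bounds in $G(u)\le\Gamma$ and $u^*\le Du$ |
| $\psi$, $w$, $P$ | dual barrier function, its weights and its exponent parameter |
| $q$, $z$ | damping parameters and their excess |
| $v$, $h$, $\lambda$ | Newton direction, relative direction and decrement |
| $N$, $\kappa_i$ | Newton matrix and leverage scores |
| $J$, $E$, $\ell$ | stalls per outer iteration, stall tolerance, moves per descent |
| $\Lambda$, $\chi$ | leverage scale and $\max_i\Lambda\kappa_i/q_i$ |
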